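# A Short Proof that Minimum Density Hyperplanes Converge to the Maximum Margin Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pavlidis, Hofmeyr and Tasoulis (2016) showed that the hyperplane minimising the integral of a Gaussian kernel density estimate converges to the maximum margin hyperplane as the bandwidth vanishes. Their proof uses four lemmas and a geometric estimate involving support points. We give a proof consisting of one inequality and one appeal to compactness. It applies whether or not the constraints are active at the optimum. It also covers the penalised formulations for clustering and semi-supervised classification, without an assumption of strict feasibility. A three-point example shows that, if the feasible set is not closed, uniqueness of the maximum margin hyperplane in that set alone is not enough.

## 1 Introduction

This note concerns a question about linear separators of a finite sample: *if a hyperplane is chosen to minimise the integral of a kernel density estimate along it, where does it go as the bandwidth shrinks to zero?*

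Ben-David et al. (2009) proposed judging a separator by the integral of the density along it. Pavlidis et al. (2016) applied this criterion to a Gaussian kernel estimate, and called the constrained minimiser the *minimum density hyperplane* (MDH). Their main result, Theorem 5, is that the MDH tends to the *maximum margin hyperplane* (MMH) when the latter is unique. Tong and Koller (2000) had obtained a similar limit for supervised classifiers based on Parzen windows. Analogues for spectral clustering were later given by Hofmeyr et al. (2019) and Hofmeyr (2020).

The only proof of Theorem 5 known to us is the original one. It first shows that a larger margin eventually gives a lower density (their Lemma 3), and then that the MDH and the MMH eventually partition the sample in the same way (Lemma 4). Two further lemmas describe the support points of the MMH (Lemmas 9 and 10). From these the normal vector and the offset of a nearly optimal hyperplane are estimated in turn.

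We show that everything after the first step can be replaced by passing to a convergent subsequence. Neither of our two ingredients is new. The comparison of a Gaussian sum with its largest term appears in the proof of Lemma 3 of Pavlidis et al., who follow Tong and Koller. The subsequence argument is the classical one behind the algorithm of Pólya (1913), in which best $L^p$ approximations tend to the best uniform approximation; see Marano et al. (2002) for the discrete setting. Rosset et al. (2003) also argue through limit points to obtain maximum margin separators from regularised losses. Our contribution is to observe that these ingredients suffice here, and to make explicit what they require of the feasible set. The proofs rely on none of the cited results.

Section 2 fixes notation. Section 3 proves the theorem and then applies the same argument to the penalised problems. Section 4 concludes, and Appendix A contains the example for feasible sets that are not closed.

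## 2 Problem Formulation

Let $\mathcal X=\{\mathbf x_1,\dots,\mathbf x_n\}\subset\mathbb R^d$ be a fixed sample whose convex hull has non-empty interior. A pair $\theta=(\mathbf v,b)$ with $\|\mathbf v\|=1$ represents the hyperplane $\{\mathbf x:\mathbf v\cdot\mathbf x=b\}$. The only other such pair representing it is $-\theta$. We identify a set of hyperplanes with the set of all pairs that represent its members.

The *margin* of $\theta$, and the *density on* $\theta$ at bandwidth $h>0$, are

$$
m(\theta)=\min_{i}|\mathbf v\cdot\mathbf x_i-b|,
\qquad
\hat I_h(\theta)=\frac{1}{nh\sqrt{2\pi}}\sum_{i=1}^n\exp\left\{-\frac{(\mathbf v\cdot\mathbf x_i-b)^2}{2h^2}\right\}.
\tag{1}
$$

The second quantity is the integral over the hyperplane of the Gaussian kernel estimate with bandwidth matrix $h^2I$. Both functions are continuous and even in $\theta$.

Let $C$ be the set of hyperplanes meeting the interior of the convex hull of $\mathcal X$, that is, those with $\min_i\mathbf v\cdot\mathbf x_i<b<\max_i\mathbf v\cdot\mathbf x_i$. A *feasible set* is any non-empty set of hyperplanes $F\subset C$. Since $|b|\leqslant\max_i\|\mathbf x_i\|$ on $C$, the closure $\overline F$ is compact. An MDH is a minimiser of $\hat I_h$ over $F$, and an MMH is a maximiser of $m$ over $F$. Pavlidis et al. work with the following two feasible sets.

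### 2.1 Clustering

Write $\mu_{\mathbf v}$ and $\sigma_{\mathbf v}$ for the mean and standard deviation of the numbers $\mathbf v\cdot\mathbf x_i$, and set

$$
D(\theta)=\max\{0,\ |b-\mu_{\mathbf v}|-\alpha\sigma_{\mathbf v}\},
\qquad
F_{\mathrm{CL}}=\{\theta: D(\theta)=0\}.
$$

Here $\alpha\geqslant0$ is small enough that $F_{\mathrm{CL}}\subset C$. The function $D$ is continuous, so $F_{\mathrm{CL}}$ is closed.

In *minimum density projection pursuit* (MDP²) the constraint is replaced by a penalty. One minimises, over all $\theta$,

$$
f_{\mathrm{CL}}(\theta)=\hat I_h(\theta)+\frac{L}{\eta^{\epsilon}}D(\theta)^{1+\epsilon},
\qquad L=\left(e^{1/2}h^2\sqrt{2\pi}\right)^{-1},
$$

where $\eta>0$ and $\epsilon\in(0,1)$.

### 2.2 Semi-Supervised Classification

Suppose that $\mathbf x_1,\dots,\mathbf x_\ell$ carry labels $y_i\in\{-1,1\}$, and set

$$
G(\theta)=\sum_{i=1}^{\ell}\max\{0,\,-y_i(\mathbf v\cdot\mathbf x_i-b)\}^{1+\epsilon},
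\qquad
F_{\mathrm{SSC}}=\{\pm\theta: D(\theta)=G(\theta)=0\}.
$$

This set is also closed. The penalised objective is $f_{\mathrm{SSC}}=f_{\mathrm{CL}}+\gamma G$, with $\gamma>0$.

## 3 Connection to Maximum Margin Hyperplanes

We first record that lowering the density can cost only a little margin.

**Lemma 1.** *If $\hat I_h(\theta)\leqslant\hat I_h(\theta')$, then $m(\theta)^2\geqslant m(\theta')^2-2h^2\log n$.*

**Proof.** The sum in (1) lies between its largest term and $n$ times that term. Hence

$$
e^{-m(\theta)^2/(2h^2)}
\;\leqslant\; nh\sqrt{2\pi}\,\hat I_h(\theta)
\;\leqslant\; nh\sqrt{2\pi}\,\hat I_h(\theta')
\;\leqslant\; n\,e^{-m(\theta')^2/(2h^2)}.
$$

Take logarithms. ∎

The main theorem follows at once.

**Theorem 2.** *Suppose that $\theta^m\in F$ represents the only hyperplane of maximum margin in $\overline F$. For each $h>0$ let $\theta^\star_h$ be any MDH in $F$. Then*

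$$
\lim_{h\to0^+}\min\left\{\|\theta^\star_h-\theta^m\|,\ \|\theta^\star_h+\theta^m\|\right\}=0.
\tag{2}
$$

**Proof.** By compactness, every sequence of bandwidths tending to zero has a subsequence along which $\theta^\star_h$ converges to some $\theta\in\overline F$. Since $\hat I_h(\theta^\star_h)\leqslant\hat I_h(\theta^m)$, Lemma 1 and the continuity of $m$ give $m(\theta)\geqslant m(\theta^m)$. By uniqueness, $\theta=\pm\theta^m$. Thus every such sequence has a subsequence along which the minimum in (2) tends to zero, which proves (2). ∎

For closed $F$, and so for both $F_{\mathrm{CL}}$ and $F_{\mathrm{SSC}}$, this is exactly Theorem 5 of Pavlidis et al. Their statement is phrased for a generic $F$, and asks for uniqueness in $F$ rather than in $\overline F$. Read literally for sets that are not closed, that version is false, even if the feasible offsets form a compact set for each $\mathbf v$. Appendix A gives a counterexample.

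Passing to the closure loses no case that the original proof reaches. That proof proceeds by showing that feasible hyperplanes whose margins approach $m(\theta^m)$ must approach $\pm\theta^m$. Every maximiser of $m$ on $\overline F$ is a limit of such hyperplanes, so the hypothesis of Theorem 2 holds whenever that step is valid.

The original proof also tilts the MMH to contradict its optimality (their Lemma 9). This needs the tilted hyperplane to be feasible, which is not automatic when a constraint is active. The proof above never perturbs the MMH, so the issue does not arise.

Agreement of the two partitions, formerly a step towards the theorem, is now a consequence of it.

**Corollary 3.** *If in Theorem 2 we have $m(\theta^m)>0$, then $\theta^\star_h$ and $\theta^m$ induce the same partition of $\mathcal X$ for all sufficiently small $h$.*

**Proof.** Choose signs so that $\theta^\star_h=(\mathbf v^\star_h,b^\star_h)\to\theta^m=(\mathbf v^m,b^m)$. Each of the $n$ numbers $\mathbf v^\star_h\cdot\mathbf x_i-b^\star_h$ converges to $\mathbf v^m\cdot\mathbf x_i-b^m\neq0$, and so eventually has the same sign as its limit. ∎

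### 3.1 MDP² for Clustering

The proof of Theorem 2 used only two properties of the family $\theta^\star_h$:

1. $\hat I_h(\theta^\star_h)\leqslant\hat I_h(\theta^m)$.
2. As $h\to0^+$, the family stays bounded and all its limit points lie in $\overline F$.

Penalised minimisers have both properties. The next result is Lemma 6 of Pavlidis et al. without their assumption that the MMH is strictly feasible. They remark that this assumption can be removed, but give the proof only under it.

**Corollary 4.** *Suppose that $\theta^m$ represents the unique MMH in $F_{\mathrm{CL}}$. Let $0<\eta(h)\leqslant h$, and let $\theta^\star_h$ be any global minimiser of $f_{\mathrm{CL}}$. Then (2) holds.*

**Proof.** The penalty vanishes at $\theta^m$, so

$$
\hat I_h(\theta^\star_h)+\frac{L}{\eta^\epsilon}D(\theta^\star_h)^{1+\epsilon}
\;\leqslant\;\hat I_h(\theta^m)\;\leqslant\;\frac1{h\sqrt{2\pi}}.
\tag{3}
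$$

This gives Property 1, and also $D(\theta^\star_h)^{1+\epsilon}\leqslant e^{1/2}h^{1+\epsilon}\to0$. Property 2 follows, because $\mu_{\mathbf v}$ and $\sigma_{\mathbf v}$ are bounded on the unit sphere and $D$ is continuous. ∎

### 3.2 MDP² for Semi-Supervised Classification

The label penalty is handled in the same way, provided that its weight is bounded below by a power of $h$.

**Corollary 5.** *Suppose that $\theta^m$ represents the unique MMH in $F_{\mathrm{SSC}}$, and that $M=m(\theta^m)>0$. Let $0<\eta(h)\leqslant h$ and $\gamma(h)\geqslant h^r$ for some $r>0$, and let $\theta^\star_h$ be any global minimiser of $f_{\mathrm{SSC}}$. Then (2) holds.*

**Proof.** Choose the sign of $\theta^m$ so that $G(\theta^m)=0$. Then $f_{\mathrm{SSC}}(\theta^\star_h)\leqslant\hat I_h(\theta^m)$, which implies (3). As before, Property 1 holds, the family stays bounded, and $D(\theta^\star_h)\to0$. In addition,

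$$
G(\theta^\star_h)\leqslant\frac{\hat I_h(\theta^m)}{\gamma(h)}\leqslant\frac{e^{-M^2/(2h^2)}}{h^{r+1}\sqrt{2\pi}}\longrightarrow0 .
$$

Every limit point therefore satisfies $D=G=0$, which gives Property 2. ∎

## 4 Conclusions

The MDH converges to the MMH because its squared margin is within $2h^2\log n$ of the maximum, and because near-maximisers of a continuous function on a compact set approach its maximisers. The geometry of the support points plays no part. For this reason the same argument handles active constraints and both penalised problems. Compactness gives no explicit rate for the distance in (2), and the original theorem asserts none.

## Appendix A. A Feasible Set that is Not Closed

The following example shows that $\overline F$ cannot be replaced by $F$ in the hypothesis of Theorem 2. It is not used in the proofs above.

**Proposition 6.** *There exist $\mathcal X\subset\mathbb R^2$ and $F\subset C$, with at most one feasible offset for each $\mathbf v$, such that $F$ has a unique MMH and a unique MDH for every $h>0$, and yet (2) fails.*

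**Proof.** Let $\mathcal X=\{(1,1),(-1,-1),(1,-1)\}$, write $\theta(t)=((\cos t,\sin t),0)$, and put

$$
F=\{\pm\theta(t):t\in T\},\qquad T=(0,\pi/4]\cup\{\pi/2\}.
$$

Each of these lines strictly separates $(1,1)$ from $(-1,-1)$, so $F\subset C$.

The map $t\mapsto s=\sin 2t$ is a bijection from $T$ onto $[0,1]$. The squared distances from the three points to the line $\theta(t)$ are $1+s$, $1+s$ and $1-s$. The margin is therefore $\sqrt{1-s}$, and the unique MMH is $\theta(\pi/2)$.

For fixed $h$, the density on $\theta(t)$ is a positive constant times

$$
2e^{-s/(2h^2)}+e^{s/(2h^2)}.
$$

This function of $s$ is strictly convex, and its derivative vanishes at $s=h^2\log2$. Its unique minimiser on $[0,1]$ is thus $s_h=\min\{1,h^2\log2\}>0$. The unique MDH is $\theta(\tfrac12\arcsin s_h)$, which tends to $\theta(0)$ as $h\to0^+$. This limiting line is perpendicular to the MMH. ∎
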